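# Function Learning from Interpolation in Metric Spaces

Claude

*Autonomous unpublished manuscript*

Anthony and Bartlett proved that three properties of a class of $[0,1]$-valued functions are equivalent: approximate interpolation generalizes for targets in the class, it generalizes for all targets, and the fat-shattering function is finite. We determine exactly which metric spaces can replace $[0,1]$ in this theorem. For each space we find the scale at which the equivalence breaks down, and we show that below this scale the relevant dimensions are linearly related. No boundedness is assumed. The equivalence holds in Hilbert space, and it holds in an infinite-dimensional $L_p$ space precisely when $p\le 2$. For $[0,1]$-valued classes we obtain the best possible scales and the optimal logarithmic loss.

## 1. Introduction

A simple way to learn an unknown function is to return any hypothesis that nearly fits the random examples observed. One then hopes that the hypothesis fits almost as well at most other points. The following definition of this property is due to Anthony and Bartlett [4] in the case of real values.

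**Definition.** Let $(Y,\rho)$ be a metric space and let $\mathscr H,\mathscr C\subseteq Y^X$ be nonempty. Fix a *radius* $\eta>0$, a *gap* $\gamma>0$ and $\epsilon,\delta\in(0,1)$. Given a target $t$ and a distribution $P$ on $X$, call a sample $x_1,\dots,x_m$ *bad* if some $h\in\mathscr H$ satisfies
$$\rho(h(x_i),t(x_i))<\eta\quad(1\le i\le m),\qquad P\{x:\rho(h(x),t(x))\ge\eta+\gamma\}\ge\epsilon .$$
Let $m_{\mathscr C}(\eta,\gamma,\epsilon,\delta)$ be the least length from which on, for all $t\in\mathscr C$ and all $P$, an independent sample from $P$ is bad with probability at most $\delta$. If this length is always finite, $\mathscr H$ *approximates $\mathscr C$ from interpolated examples*.

As in [4], the events considered are assumed measurable. This is automatic for countable $X$, which covers all our examples.

The main theorem of [4] says that a class $\mathscr H\subseteq[0,1]^X$ approximates itself if and only if it approximates $\mathbb R^X$, and if and only if its fat-shattering function is finite. Thus a guarantee for targets in the class extends to every target. The proof quantizes the range. It loses constant factors in the scale and squared logarithms in the sample length, and it has no counterpart when balls in $Y$ are not totally bounded.

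Several related questions are now well understood. The case of zero gap was treated in [5], and exact interpolation in [7, 13]. The optimal scale for uniform convergence of bounded real-valued classes was found in [1], and the optimal rate at that scale in [3]. Bourneuf, Charbit and Thomassé [10] proved an $\epsilon$-net theorem for partial concept classes, which can be used to remove the squared logarithm from the upper bound of [4]. Balls with a margin in metric and normed spaces are studied in [6, 14]; in our setting these correspond to classes of constant functions. To our knowledge, it has not been determined when a guarantee for targets in the class extends to all targets. We answer this question for every metric space.

Section 2 states the results. Sections 3 and 4 bound the sample length from above and below, and Section 5 gives the constructions that show sharpness. Section 6 collects the bounds and applies them to corrupted labels.

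## 2. Definitions and the main result

Given $t,\eta,\gamma$, we say that $h$ is *near* at $x$ if $\rho(h(x),t(x))<\eta$, and *far* at $x$ if $\rho(h(x),t(x))\ge\eta+\gamma$. We say that $h$ *cuts* $B$ from $S$ if it is far on $B$ and near on $S\setminus B$. A finite set $S$ is *shattered about* $t$ if every $B\subseteq S$ is cut by some $h_B\in\mathscr H$.

The *ball-shattering function* $d_{\mathscr C}(\eta,\gamma)$ is the supremum of the sizes of sets shattered about members of $\mathscr C$. It is a gapped form of the band dimension [5]; for a single target it is the VC-dimension of a partial concept class [2]. When $\mathscr C=Y^X$ we write $d_{\rm all}$ and $m_{\rm all}$.

The relevant property of $Y$ is whether a ball can separate many pairs of points that look alike from all the other pairs.

**Definition.** A *$w$-twin system of length $N$*, for the parameters $\eta,\gamma$, consists of a centre $c\in Y$ and pairs $(y_1,z_1),\dots,(y_N,z_N)$ of points of $Y$, not necessarily distinct, such that
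$$\rho(c,y_i)<\eta,\qquad \rho(c,z_i)\ge\eta+\gamma,$$
and
$$|\rho(u,y_i)-\rho(u,z_i)|\le w\qquad\text{whenever } u\in\{y_j,z_j\},\ j\ne i .$$
The *twin modulus* $\omega_Y(\eta,\gamma)$ is the infimum of those $w\ge0$ for which there are $w$-twin systems of every length, with $\inf\emptyset=\infty$.

This modulus is the exact threshold for passing from targets in the class to all targets.

**Theorem 2.1.** *Let $Y$ be a metric space and let $\eta,\gamma>0$.*

(a) *If $0<\gamma'<\omega_Y(\eta,\gamma)$, there are a constant $K$ and a finite set $\mathcal R$ of radii, depending only on $Y,\eta,\gamma,\gamma'$, such that every class of $Y$-valued functions satisfies*
$$d_{\rm all}(\eta,\gamma)\le K\Big(1+\max_{r\in\mathcal R}d_{\mathscr H}(r,\gamma')\Big).$$

(b) *If $\omega_Y(\eta,\gamma)<\infty$, there is a countable class $\mathscr H\subseteq Y^{\mathbb N}$ with $d_{\rm all}(\eta,\gamma)=\infty$ and $\sup_{r>0}d_{\mathscr H}(r,\gamma')<\infty$ for every $\gamma'>\omega_Y(\eta,\gamma)$.*

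**Corollary 2.2.** *The following three propositions are equivalent for every class $\mathscr H$ of $Y$-valued functions if and only if $\omega_Y(\eta,\gamma)>0$ for all $\eta,\gamma>0$.*

1. *$\mathscr H$ approximates $\mathscr H$ from interpolated examples.*
2. *$\mathscr H$ approximates $Y^X$ from interpolated examples.*
3. *$d_{\rm all}(\eta,\gamma)$ is finite for all $\eta,\gamma>0$.*

For normed spaces the modulus behaves as follows.

**Theorem 2.3.** *Let $Y$ be a nonzero real normed space.*

(a) *If $Y$ is finite-dimensional, then $\omega_Y(\eta,\gamma)=\gamma$.*

(b) *If $Y$ is infinite-dimensional, then $\omega_Y(\eta,\gamma)\le 3\gamma^2/(\eta+\gamma)$.*

(c) *If $Y$ is an $L_p$ space with $1\le p\le2$, then $\omega_Y(\eta,\gamma)\ge\gamma^2/(30(\eta+\gamma))$.*

(d) *If $Y$ is an infinite-dimensional $L_p$ space with $2<p\le\infty$, then $\omega_Y(\eta,\gamma)=0$ whenever $1+\gamma/\eta<\lambda_p$. Here $\lambda_p=(2^{p-1}-1)^{1/p}>1$ for finite $p$, and $\lambda_\infty=3$.*

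For a real-valued class, a set $S$ is *$\beta$-shattered* [15] if there are levels $r_x$ such that, for each $B\subseteq S$, some $h_B\in\mathscr H$ is at least $r_x+\beta$ on $B$ and at most $r_x-\beta$ on $S\setminus B$. The supremum of the sizes of such sets is $\mathrm{fat}_{\mathscr H}(\beta)$. Below, $C$ denotes an absolute constant whose value may change from line to line.

**Theorem 2.4.** *Let $Y=\mathbb R$ and $\mathscr H\subseteq[0,1]^X$. Then $d_{\rm all}(\eta,\gamma)\le8\,\mathrm{fat}_{\mathscr H}(\gamma/2)$. Moreover, for $\eta<1$ and every $\beta>\gamma/2$,*
$$\mathrm{fat}_{\mathscr H}(\beta)\le C\ln(2/\eta)\,\big(1+d_{\rm all}(\eta,\gamma)\big),$$
$$\mathrm{fat}_{\mathscr H}\big((\eta+\gamma)/2\big)\le C\ln(2/\eta)\,\big(1+d_{\mathscr H}(\eta,\gamma)\big).$$
*The three scales, and the order of the two logarithmic factors, are best possible.*

In particular, for $[0,1]$-valued classes Corollary 2.2 becomes the theorem of [4].

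For unbounded classes, fat-shattering cannot be used in (3). To see this, number the finite sets $B\subset\mathbb N$ by distinct positive integers $\nu(B)$ and, encoding identities in values as in [8], put $h_B=\nu(B)(2\cdot\mathbf 1_B-1)$. The fat-shattering function is infinite. But at most $2\eta+1$ of these functions are near a given target at a given point, so $2^{d_{\rm all}-1}\le2\eta+1$.

We use two standard facts repeatedly. By Sauer's lemma [17], a family of subsets of an $n$-set with VC-dimension at most $d$, where $0<d\le n$, has at most $(en/d)^d$ members. Also, for $K,M\ge1$ and $y>0$,
$$y\le K\ln(eMy)\quad\Longrightarrow\quad y\le2K\ln(2KM). \tag{2.1}$$
This follows from $\ln(eu)\le u$ with $u=y/(2K)$.

## 3. The upper bound

The first result is a form of the net theorem of [10]. We include a short proof that gives the dependence on $\delta$.

**Theorem 3.1.** *If $d=1+d_{\mathscr C}(\eta,\gamma)$ is finite, then*
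$$m_{\mathscr C}(\eta,\gamma,\epsilon,\delta)\le\Big\lceil\frac{2e}{\epsilon}\Big(1+d\ln\frac{4e}{\epsilon}+\ln\frac1\delta\Big)\Big\rceil .$$

**Proof.** Fix $t$ and $P$, and let $m$ be at least the stated bound. Let $p$ be the probability of a bad sample, and put $k=\lfloor\epsilon m/e\rfloor\ge1$. Draw $m+k$ independent points. Let $\mathcal F$ consist of the index sets $I$ for which some $h\in\mathscr H$ is far at the points indexed by $I$ and near at all the others.

If the first $m$ points are bad, a witnessing function is far at all the last $k$ points with probability at least $\epsilon^k$. By symmetry, each $k$-set belongs to $\mathcal F$ with probability at least $p\epsilon^k$.

An index set shattered by $\mathcal F$ corresponds to distinct points that are shattered about $t$. Sauer's lemma therefore gives
$$pe^k\le p\epsilon^k\binom{m+k}{k}\le\mathbb E|\mathcal F|\le(2em/d)^d .$$
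Since $d\ln(2em/d)\le\epsilon m/(2e)+d\ln(4e/\epsilon)$, we obtain
$$p\le\exp\big(1+d\ln(4e/\epsilon)-\epsilon m/(2e)\big)\le\delta.\qquad\square$$

Taking $P$ uniform on a finite set and $\delta=1/2$ gives the following.

**Corollary 3.2.** *For each $\theta\in(0,1)$ there is an integer $K_\theta$ with this property. For every $t\in\mathscr C$ and finite $U\subseteq X$, there is a set $T\subseteq U$ with $|T|\le K_\theta(1+d_{\mathscr C}(\eta,\gamma))$ such that any $h\in\mathscr H$ that is near on $T$ is far at no more than $\theta|U|$ points of $U$.* $\square$

We call $T$ a *$\theta$-net for $U$*. The next lemma is the first inequality of Theorem 2.4.

**Lemma 3.3.** *Every real-valued class satisfies $d_{\rm all}(\eta,\gamma)\le8\,\mathrm{fat}_{\mathscr H}(\gamma/2)$.*

**Proof.** Let $S$ be shattered about $t$, with $|S|=n\ge1$. Choose $\sigma\in\{-1,1\}^S$ uniformly. Call $B\subseteq S$ *good* if $\sigma_x(h_B(x)-t(x))\ge\eta+\gamma$ for all $x\in B$. This has probability $2^{-|B|}$, so some $\sigma$ has at least $(3/2)^n$ good sets.

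Since $(8e)^{1/8}<3/2$, these good sets shatter a set of more than $n/8$ points. That set is $\gamma/2$-shattered by $\mathscr H$, with levels $t(x)+\sigma_x(\eta+\gamma/2)$. $\square$

## 4. The lower bound

The usual construction [11] bounds the sample length from below by the ball-shattering function.

**Lemma 4.1.** *If $d_{\mathscr C}(\eta,\gamma)\ge d$ for an integer $d\ge2$, and $\epsilon,\delta\le1/2$, then*
$$m_{\mathscr C}(\eta,\gamma,\epsilon,\delta)\ge\max\Big(\frac{d-1}{8\epsilon},\ \frac1{2\epsilon}\ln\frac1\delta\Big).$$

**Proof.** In a shattered set of size $d$, give mass $2\epsilon/(d-1)$ to each of $d-1$ marked points, and the remaining mass to the last point. If $m<(d-1)/(8\epsilon)$, Markov's inequality shows that with probability greater than $1/2$ at least half the marked points are unseen. The function that cuts the set of unseen marked points then makes the sample bad.

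For the second bound, give two of the points masses $\epsilon$ and $1-\epsilon$. The sample is bad if it misses the first, which has probability $(1-\epsilon)^m\ge e^{-2\epsilon m}$. $\square$

The main task is to bound $d_{\mathscr H}$ from below in terms of $d_{\rm all}$. We describe the distances between two hypotheses by a few nets; nets are used in a related way to build covers in [3]. The box argument of Erdős [12] then produces pairs of hypotheses with matching descriptions. Their values at a suitable point form a twin system.

**Proof of Theorem 2.1(a).** Choose $\tau>0$ such that $w=\gamma'+\tau<\omega_Y(\eta,\gamma)$. There is an $N\ge2$ for which $Y$ has no $w$-twin system of length $N$. Put
$$L=\Big\lceil\frac{2\eta+w}{\tau}\Big\rceil,\qquad\mathcal R=\{\tau,2\tau,\dots,L\tau\},\qquad\theta=\frac{4^{-N}}{8N^2L},$$
and let $m=K_\theta(1+\max_{r\in\mathcal R}d_{\mathscr H}(r,\gamma'))$, which we may assume finite.

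Let $S$ be shattered about $t$, with parameters $\eta,\gamma$, by functions $h_B$. Write $n=|S|$. We must bound $n/m$, so assume $n\ge m$. For $A,B\subseteq S$, set
$$\rho_x(A,B)=\rho(h_A(x),h_B(x)),\qquad U_l(A,B)=\{x\in S:\rho_x(A,B)<l\tau\}.$$
For $1\le l\le L$, fix a $\theta$-net $T_l(A,B)$ for $U_l(A,B)$ of size at most $m$, taking the target to be $h_A$, the radius $l\tau$ and the gap $\gamma'$. Let $T(A,B)$ be the list of these $L$ nets. There are at most $(en/m)^{mL}$ possible lists.

We claim that if $T(A,B)=T(A,B')$, then for all but at most $2L\theta n$ points $x\in S$,
$$\min\{\rho_x(A,B),\rho_x(A,B')\}<L\tau\quad\Longrightarrow\quad|\rho_x(A,B)-\rho_x(A,B')|\le w. \tag{4.1}$$
Indeed, $T_l(A,B)=T_l(A,B')\subseteq U_l(A,B')$, so $h_{B'}$ is at distance less than $l\tau$ from $h_A$ on this net. Hence $\rho_x(A,B')<l\tau+\gamma'$ at all but at most $\theta n$ points of $U_l(A,B)$. The same holds with $B$ and $B'$ exchanged. Discard the exceptional points for every $l$. At a remaining point, if the smaller distance lies in $[(l-1)\tau,l\tau)$, then the larger is less than $l\tau+\gamma'$. This proves the claim.

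Colour each $N$-tuple $(B_1,\dots,B_N)$ of subsets of $S$ by the array $(T(B_j,B_i))_{i\ne j}$. The number of colours is at most $Q=(en/m)^{mLN^2}$. Choose $2N$ independent uniform subsets $B_i^0,B_i^1$ of $S$. Let $E$ be the event that the tuples
$$(B_1^{\sigma_1},\dots,B_N^{\sigma_N}),\qquad\sigma\in\{0,1\}^N,$$
all have the same colour.

Let $f$ be the indicator of a largest colour class, and define
$$p_j=\mathbb E\prod_{\sigma\in\{0,1\}^j}f(B_1^{\sigma_1},\dots,B_j^{\sigma_j},B_{j+1}^0,\dots,B_N^0).$$
Then $p_0\ge1/Q$. If $g$ is the average of this product over $B_{j+1}^0$ alone, then $p_j=\mathbb Eg$ and $p_{j+1}=\mathbb Eg^2\ge p_j^2$. Consequently
$$\Pr(E)\ge p_N\ge Q^{-2^N}. \tag{4.2}$$

Suppose that $E$ occurs. Then $T(B_j^s,B_i^0)=T(B_j^s,B_i^1)$ for all $i\ne j$ and $s\in\{0,1\}$. Apply (4.1) to these $2N(N-1)$ equalities. The total number of exceptional points is less than $4N^2L\theta n=4^{-N}n/2$.

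Let $W=\bigcap_i(B_i^1\setminus B_i^0)$. We show that every point of $W$ is exceptional. Suppose that $x\in W$ is not, and put
$$c=t(x),\qquad y_i=h_{B_i^0}(x),\qquad z_i=h_{B_i^1}(x).$$
Then $\rho(c,y_i)<\eta$ and $\rho(c,z_i)\ge\eta+\gamma$. For $i\ne j$ we have $\rho(y_j,y_i)<2\eta$, so (4.1) gives
$$|\rho(y_j,y_i)-\rho(y_j,z_i)|\le w .$$
With $i$ and $j$ exchanged, this shows that $\rho(z_j,y_i)<2\eta+w\le L\tau$. A second use of (4.1) gives
$$|\rho(z_j,y_i)-\rho(z_j,z_i)|\le w .$$
We have found a $w$-twin system of length $N$, which is a contradiction.

Thus $E$ implies $|W|<4^{-N}n/2$. But $|W|$ is binomial with mean $4^{-N}n$, so the Chernoff bound gives $\Pr(E)\le\exp(-4^{-N}n/8)$. Comparison with (4.2) yields
$$\frac nm\le8^{N+1}LN^2\ln\frac{en}{m}.$$
By (2.1), $n/m$ is bounded in terms of $N$ and $L$. $\square$

In two important cases we can make the constant much smaller. A metric space has *negative type* if $\sum_{i,j}a_ia_j\rho(u_i,u_j)\le0$ for all finite systems of points $u_i$ and reals $a_i$ with $\sum_i a_i=0$. We use two classical facts (Schoenberg [18]; see also [9, Chapter 8]). First, $L_p$ has negative type for $1\le p\le2$. Second, if $Y$ has negative type and $R>0$, there is a map $\phi$ from $Y$ to the unit sphere of a Hilbert space such that
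$$\langle\phi(u),\phi(v)\rangle=e^{-\rho(u,v)/R}.$$
The next proof begins by comparing means under this map, a device familiar from distance statistics [16].

**Theorem 4.2.** *Let $Y$ have negative type, and put $\kappa=1+\eta/\gamma$ and $\gamma'=\gamma/(30\kappa)$. Then*
$$d_{\rm all}(\eta,\gamma)\le C\kappa^4\ln(2\kappa)\Big(1+\sup_{r>0}d_{\mathscr H}(r,\gamma')\Big).$$

**Proof.** Let $d$ denote the last factor. Take $S,t,h_B,\rho_x$ as in the preceding proof, and assume $n=|S|\ge d$. Put $R=\eta+\gamma$ and $q=(2e\kappa)^{-2}$. Note that $\gamma'/R\le q$, since $4e^2<30$.

Let $A,B$ be independent uniform subsets of $S$. Put $s_x(B)=-1$ if $x\in B$ and $s_x(B)=1$ otherwise, and let $v_x=\mathbb E[s_x(B)\phi(h_B(x))]$. Then
$$\|v_x\|\ge\langle v_x,\phi(t(x))\rangle\ge\tfrac12\big(e^{-\eta/R}-e^{-1}\big)\ge\frac{\gamma}{2eR}.$$
Squaring, we get
$$\mathbb E\big[s_x(A)s_x(B)e^{-\rho_x(A,B)/R}\big]\ge q. \tag{4.3}$$

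Choose $r$ independently from the exponential distribution with mean $R$, and define
$$G=\{x\in S\setminus(A\triangle B):\rho_x(A,B)<r\}\ \cup\ \{x\in A\triangle B:\rho_x(A,B)\ge r+\gamma'\}.$$
For fixed $u\ge0$ we have $\Pr(u<r)=e^{-u/R}$ and $\Pr(u\ge r+\gamma')\ge1-e^{-u/R}-\gamma'/R$. Hence, by (4.3),
$$\Pr(x\in G)\ge\frac12+q-\frac{\gamma'}{2R}\ge\frac{1+q}2 .$$
We may therefore fix $A$ and $r>0$ such that $\mathbb E_B|G|\ge(1+q)n/2$.

For $U\subseteq S$, let $\Pi(U)$ be the number of subsets cut from $U$, with target $h_A$, radius $r$ and gap $\gamma'$. By Sauer's lemma, $\Pi(U)\le(en/d)^d$. Whenever $U\subseteq G$, the function $h_B$ cuts $(A\triangle B)\cap U$ from $U$. For fixed $U$ this subset is uniformly distributed, so
$$\Pi(U)\ge2^{|U|}\Pr\nolimits_B(U\subseteq G).$$

Now let $U$ contain each point of $S$ independently with probability $q$. Jensen's inequality gives
$$\begin{aligned}
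\mathbb E\,\Pi(U)&\ge\mathbb E_B\big[(1+q)^{|G|}(1-q)^{n-|G|}\big]\\
&\ge\exp\Big(\frac n2\big[(1+q)\ln(1+q)+(1-q)\ln(1-q)\big]\Big)\ge e^{q^2n/2}.
\end{aligned}$$
Thus $n/d\le2q^{-2}\ln(en/d)$, and (2.1) completes the proof. $\square$

In finite dimensions we can quantize. Counting quantized examples already gives a single logarithm in the lower bound of [8] for learning with noise. Here we count quantized nets.

**Lemma 4.3.** *Fix a radius $r$ and a gap $\gamma'$. Let $|S|=n$, and let $h_B\in\mathscr H$ and $t_B\in\mathscr C$ be given for all $B\subseteq S$. For each $x\in S$, divide the values $\{h_B(x):x\notin B\}$ into at most $M$ cells. Suppose that, whenever $x\in S\setminus A$,*

- *$h_B$ is far from $t_A$ at $x$ if $x\in B$;*
- *$h_B$ is near $t_A$ at $x$ if $x\notin B$ and $h_A(x),h_B(x)$ lie in the same cell.*

*Then $n\le C\ln(2M)\,(1+d_{\mathscr C}(r,\gamma'))$.*

**Proof.** Let $m=K_{1/20}(1+d_{\mathscr C}(r,\gamma'))$, and assume $n\ge m$. For each $A$, choose a $1/20$-net for $S\setminus A$, with target $t_A$ and size at most $m$. The *code* of $A$ is this net together with the cells containing the values of $h_A$ on it. There are at most $(eMn/m)^m$ codes.

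If $A$ and $B$ have the same code, then $h_B$ is near $t_A$ on the net and far from $t_A$ on $B\setminus A$. So $|B\setminus A|\le n/20$, and by symmetry $|A\triangle B|\le n/10$. Each code therefore belongs to at most $(10e)^{n/10}<e^{n/3}$ sets.

It follows that $2^n\le e^{n/3}(eMn/m)^m$, and hence $n/m\le3\ln(eMn/m)$. Now apply (2.1). $\square$

**Theorem 4.4.** *If $Y$ is a normed space of finite dimension $k\ge1$ and $0<\tau<\gamma$, then*
$$d_{\rm all}(\eta,\gamma)\le Ck\ln(2+\eta/\tau)\,\big(1+d_{\mathscr H}(\tau,\gamma-\tau)\big).$$

**Proof.** Let $S$ be shattered about $t$. The values $h_B(x)$ with $x\notin B$ lie in a ball of radius $\eta$. By the usual volume bound, they can be divided into at most $(1+6\eta/\tau)^k$ cells of diameter at most $2\tau/3$. For $x\in B\setminus A$, the triangle inequality gives $\rho(h_A(x),h_B(x))>\gamma$. Apply Lemma 4.3 with $t_A=h_A$, radius $\tau$ and gap $\gamma-\tau$. $\square$

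**Proof of the remaining inequalities in Theorem 2.4.** Let $S$ be $\beta$-shattered by functions $h_B$. Form cells using the intervals $[j\eta,(j+1)\eta)$, so that $M\le2/\eta$. If $2\beta=\eta+\gamma$, Lemma 4.3 applies with $t_A=h_A$, radius $\eta$ and gap $\gamma$. This gives the inequality for $d_{\mathscr H}$.

Now suppose only that $2\beta>\gamma$, and put $\tau=\min(\eta,2\beta-\gamma)$. For $x\in S\setminus A$, let $a$ be the largest value in the cell of $h_A(x)$, and set $t_A(x)=a+\tau-\eta$. Define $t_A$ arbitrarily elsewhere.

Every value $v$ in that cell has $v-t_A(x)\in(-\tau,\eta-\tau]$, and so is near. If $x\in B$, then $h_B(x)\ge a+2\beta$, so $h_B(x)-t_A(x)\ge\eta+\gamma$. Lemma 4.3 gives the inequality for $d_{\rm all}$. $\square$

## 5. Sharpness

We first turn twin systems into a class of functions.

**Proof of Theorem 2.1(b).** Write $\omega=\omega_Y(\eta,\gamma)$. Divide $\mathbb N$ into consecutive blocks $X_1,X_2,\dots$ with $|X_n|=n$. For finite $B\subset\mathbb N$, let $B|n=B\cap(X_1\cup\dots\cup X_n)$.

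Order the finite sets lexicographically, so that $A<B$ if $\min(A\triangle B)\in B$. If $A<B$, then $A|n=B|n$ for an initial segment of values of $n$, and $A|n<B|n$ for all later values.

For each $n$, choose an $(\omega+1/n)$-twin system with centre $c_n$ and pairs $(y_i^n,z_i^n)$, indexed in order by the subsets of $X_1\cup\dots\cup X_n$. We may require that each of
$$\rho(y_i^n,y_j^n),\quad\rho(y_i^n,z_j^n),\quad\rho(z_i^n,y_j^n),\quad\rho(z_i^n,z_j^n)$$
varies by at most $1/n$ over the pairs $i<j$. Indeed, in any such system these distances are at most $2\eta+2\omega+2$. So we can round them to finitely many values and apply Ramsey's theorem to a sufficiently long system.

For finite $B\subset\mathbb N$ and $x\in X_n$, define
$$h_B(x)=\begin{cases}z^n_{B|n},&x\in B,\\ y^n_{B|n},&x\notin B.\end{cases}$$
Let $\mathscr H$ consist of these functions. Every block is shattered about the target that equals $c_n$ on $X_n$. Hence $d_{\rm all}(\eta,\gamma)=\infty$.

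Given $\gamma'>\omega$, choose $n_0$ with $\omega+2/n_0<\gamma'$. Fix a target $h_A$ and a radius $r$. Let $x\in X_n$ with $n\ge n_0$, and suppose that $B|n$ and $B'|n$ lie strictly on the same side of $A|n$. Then
$$|\rho(h_A(x),h_B(x))-\rho(h_A(x),h_{B'}(x))|\le\omega+2/n<\gamma',$$
because changing the index costs at most $1/n$, and changing between $y$ and $z$ costs at most $\omega+1/n$. So it is impossible that one of $h_B,h_{B'}$ is near at $x$ and the other far.

Suppose that $S\subseteq\bigcup_{n\ge n_0}X_n$ is shattered about $h_A$. For any $B$, the points $x\in S\cap X_n$ with $B|n=A|n$ form, as $n$ varies, an initial segment of $S$. On this segment $h_B=h_A$. By the preceding paragraph, if $h_B$ cuts a subset from $S$, that subset is determined by the segment and by whether $B<A$.

Hence $2^{|S|}\le2(|S|+1)$, and so $|S|\le3$. Allowing for the earlier blocks, we get $d_{\mathscr H}(r,\gamma')\le n_0^2+3$ for every $r$. $\square$

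**Proof of Corollary 2.2.** By Theorem 3.1 and Lemma 4.1, $\mathscr H$ approximates $\mathscr C$ exactly when $d_{\mathscr C}$ is everywhere finite. So (2) and (3) are always equivalent, and they imply (1). If $\omega_Y$ is everywhere positive, Theorem 2.1(a) shows that (1) implies (3). If it vanishes somewhere, Theorem 2.1(b) gives a class that satisfies (1) but not (3). $\square$

**Proof of Theorem 2.3.** Comparing Theorems 4.4 and 4.2 with Theorem 2.1(b) gives the lower bounds in (a) and (c).

In any nonzero normed space, take a unit vector $v$ and put $c=0$, $y_i=bv$ and $z_i=(\eta+\gamma)v$, where $0<b<\eta$. Letting $b\to\eta$ shows that $\omega_Y(\eta,\gamma)\le\gamma$. This completes (a).

For (b), let $e_0,\dots,e_N$ be orthonormal, and put
$$c=0,\qquad y_i=\frac b{\sqrt2}(e_0+e_i),\qquad z_i=y_i+2\gamma e_0 .$$
If $b<\eta$ is close enough to $\eta$, then $\|y_i\|=b<\eta$ and $\|z_i\|\ge b+\sqrt2\gamma>\eta+\gamma$. For $i\ne j$,
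$$\|y_i-y_j\|=\|z_i-z_j\|=b,\qquad\|y_i-z_j\|=\sqrt{b^2+4\gamma^2}\le b+2\gamma^2/b .$$
By Dvoretzky's theorem [9, Chapter 12], every finite-dimensional Euclidean space embeds linearly in $Y$ with distortion arbitrarily close to $1$. Therefore
$$\omega_Y(\eta,\gamma)\le\min(\gamma,2\gamma^2/\eta)\le3\gamma^2/(\eta+\gamma).$$

For (d) with $p<\infty$, let $\xi_1,\dots,\xi_N$ be the coordinate functions on $\{-1,1\}^N$, and let $V$ be the $L_p$ space of the uniform measure on this cube. The space $V\oplus_pV\oplus_p\mathbb R$ is a finite-dimensional $\ell_p$ space, so it embeds isometrically in $Y$. Put
$$c=0,\qquad y_i=(\xi_i,0,0),\qquad z_i=\big(0,\xi_i,(2^{p-1}-2)^{1/p}\big).$$
Any two points from different pairs are at distance $2^{1-1/p}$, while $\|y_i\|=1$ and $\|z_i\|=\lambda_p$. After scaling by a factor just below $\eta$, this is a $0$-twin system.

For $p=\infty$, use the metric in which $\rho(c,y_i)=1$, $\rho(c,z_i)=3$, and all other distances between distinct points equal $2$. Every finite metric space embeds isometrically in a finite-dimensional $\ell_\infty$ space, and we scale as before. $\square$

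We finish with four examples, of which the first two complete Theorem 2.4. Each extends to arbitrarily large dimensions: on $j$ disjoint copies of the domain, take all functions whose restriction to each copy lies in the class. This multiplies every dimension by $j$.

**Example 5.1 (the scales).** Let $0<a\le1$ and $\mathscr H=\{a\mathbf 1_B:B\subset\mathbb N\text{ finite}\}$. Then $\mathrm{fat}_{\mathscr H}(\beta)$, $d_{\rm all}(\eta,\gamma)$ and $d_{\mathscr H}(\eta,\gamma)$ are infinite when $a\ge2\beta$, $a>\gamma$ and $a\ge\eta+\gamma$, respectively. Otherwise they are zero. So none of the scales in Theorem 2.4 can be improved.

**Example 5.2 (the logarithms in Theorem 2.4).** Let $\eta\le1/16$ and $n=\lfloor\log_2(1/(8\eta))\rfloor$. Number the subsets of $X=\{1,\dots,n\}$ by $\nu(B)\in\{0,\dots,2^n-1\}$, and put $h_B=\frac12\mathbf 1_B+2\eta\nu(B)$. Then $\mathrm{fat}_{\mathscr H}(1/8)=n$. Distinct functions differ by at least $2\eta$ everywhere, so no two are near a target at the same point. Hence $d_{\mathscr H}(\eta,\gamma)\le d_{\rm all}(\eta,\gamma)\le1$ for every $\gamma$.

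**Example 5.3 (the logarithm in Theorem 4.4).** Let $\eta\ge6\gamma$ and $n=\lfloor\log_4(2\eta/(3\gamma))\rfloor$. On $X=\{1,\dots,n\}$ put
$$h_B(x)=\eta\sum_{i\in B,\ i\ge x}4^{-i}.$$
The whole domain is shattered about $t(x)=\eta4^{-x}/3-\eta$, so $d_{\rm all}(\eta,\gamma)=n$.

For fixed $A,B$, the distance $|h_A(x)-h_B(x)|$ depends only on the least $i\in A\triangle B$ with $i\ge x$. It lies between $\frac23\eta4^{-i}$ and $\frac43\eta4^{-i}$, and is zero if there is no such $i$. It is therefore nonincreasing in $x$. Thus $d_{\mathscr H}(r,\gamma')\le1$ for every radius and every gap.

**Example 5.4 (a polynomial loss in Theorem 4.2).** Let $\mathscr H$ be the constant functions into Hilbert space, so that $d_{\mathscr H}\le1$ everywhere. Let $\eta\ge2\gamma$, $n=\lfloor(\eta/\gamma)^2\rfloor$ and $X=\{1,\dots,n\}$. As in the standard margin construction, take $t(i)=-be_i$ and the constants $bs/\sqrt n$ with $s\in\{-1,1\}^n$.

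The distance at $i$ is $b\sqrt{2(1+s_i/\sqrt n)}$. The ratio of its two possible values exceeds $1+1/\sqrt n\ge1+\gamma/\eta$. For suitable $b$, the domain is therefore shattered about $t$, and $d_{\rm all}(\eta,\gamma)=n$. By Dvoretzky's theorem the same holds in every infinite-dimensional normed space.

## 6. Discussion

Theorems 2.1(a) and 3.1, together with Lemma 4.1, compare the two sample lengths directly. If $\gamma'<\omega_Y(\eta,\gamma)$ and $\epsilon,\delta\le1/2$, then
$$m_{\rm all}(\eta,\gamma,\epsilon,\delta)\le K'\Big(\ln\frac1\epsilon\cdot\max_{r\in\mathcal R}m_{\mathscr H}(r,\gamma',\epsilon,\delta)+\frac1\epsilon\ln\frac1{\epsilon\delta}\Big),$$
where $K'$ depends only on $Y,\eta,\gamma,\gamma'$. For $\gamma'>\omega_Y(\eta,\gamma)$, the left side can be infinite while the right side is finite.

The table summarizes the normed cases for large $\kappa=1+\eta/\gamma$. The *loss* is the supremum, over all classes, of $d_{\rm all}(\eta,\gamma)/(1+\sup_r d_{\mathscr H}(r,\gamma'))$.

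| $Y$ | $\omega_Y(\eta,\gamma)$ | $\gamma'$ | Loss |
|---|---|---|---|
| $\mathbb R$ | $\gamma$ | $\gamma/2$ | $\Theta(\ln\kappa)$ |
| dimension $k$ | $\gamma$ | $\gamma/2$ | $O(k\ln\kappa)$ |
| infinite-dimensional $L_p$, $1\le p\le2$ | $\Theta(\gamma/\kappa)$ | $\gamma/(30\kappa)$ | $\Omega(\kappa^2)$ and $O(\kappa^4\ln\kappa)$ |
| infinite-dimensional $L_p$, $p>2$ | $0$ | any | $\infty$ |

We have not determined the exponent in the third row, and Theorem 2.1 makes no claim at the single value $\gamma'=\omega_Y(\eta,\gamma)$.

Finally, suppose that the labels come from a fixed corrupted function $t$, which is everywhere at distance less than $\eta$ from some member of $\mathscr H$. Suppose also that $\mathscr H$ approximates itself, and that the learner returns any hypothesis within $\eta$ of the observed labels. The triangle inequality then guarantees prediction of most future labels to within $3\eta+\gamma$. Corollary 2.2 improves this to $\eta+\gamma$ in every space with positive twin modulus, and in particular in Hilbert space. In $\ell_\infty$ the factor $3$ cannot be reduced. This follows from Theorem 2.3(d) and the class of Theorem 2.1(b), in which $h_\emptyset$ is everywhere near the target. The same ratio $3$ appears for balls with a margin in [6].

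## References

[1] Aiyer, S., Mansour, Y., Moran, S., Shao, H. and Waknine, T. (2026) Scale-sensitive shattering: learnability and evaluability at optimal scale. arXiv:2605.13684.

[2] Alon, N., Hanneke, S., Holzman, R. and Moran, S. (2021) A theory of PAC learnability of partial concept classes. In *Proc. 62nd IEEE Symposium on Foundations of Computer Science*.

[3] Alon, N., Hanneke, S., Moran, S. and Waknine, T. (2026) Uniform convergence at optimal rate and scale. arXiv:2610.24336.

[4] Anthony, M. and Bartlett, P. L. (2000) Function learning from interpolation. *Combin. Probab. Comput.* **9** 213–225.

[5] Anthony, M., Bartlett, P., Ishai, Y. and Shawe-Taylor, J. (1996) Valid generalisation from approximate interpolation. *Combin. Probab. Comput.* **5** 191–214.

[6] Ashlagi, Y., Livni, R., Moran, S. and Waknine, T. (2026) Margin in abstract spaces. arXiv:2603.07221.

[7] Attias, I., Hanneke, S., Kalavasis, A., Karbasi, A. and Velegkas, G. (2023) Optimal learners for realizable regression: PAC learning and online learning. In *Advances in Neural Information Processing Systems* **36**.

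[8] Bartlett, P. L., Long, P. M. and Williamson, R. C. (1996) Fat-shattering and the learnability of real-valued functions. *J. Comput. System Sci.* **52** 434–452.

[9] Benyamini, Y. and Lindenstrauss, J. (2000) *Geometric Nonlinear Functional Analysis*, Vol. 1, American Mathematical Society.

[10] Bourneuf, R., Charbit, P. and Thomassé, S. (2025) A dense neighborhood lemma: applications of partial concept classes to domination and chromatic number. In *Proc. 66th IEEE Symposium on Foundations of Computer Science*.

[11] Ehrenfeucht, A., Haussler, D., Kearns, M. and Valiant, L. (1989) A general lower bound on the number of examples needed for learning. *Inform. Comput.* **82** 247–261.

[12] Erdős, P. (1964) On extremal problems of graphs and generalized graphs. *Israel J. Math.* **2** 183–190.

[13] Høgsgaard, M. M., Larsen, K. G. and Zou, L.-Y. (2026) The interplay between interpolation and aggregation in regression: optimal sample complexity. arXiv:2605.29819.

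[14] Ivanov, G., Jung, A. and Naszódi, M. (2026) The VC dimension of partial concept classes via Radon's theorem. arXiv:2607.10751.

[15] Kearns, M. J. and Schapire, R. E. (1994) Efficient distribution-free learning of probabilistic concepts. *J. Comput. System Sci.* **48** 464–497.

[16] Lyons, R. (2013) Distance covariance in metric spaces. *Ann. Probab.* **41** 3284–3305.

[17] Sauer, N. (1972) On the density of families of sets. *J. Combin. Theory Ser. A* **13** 145–147.

[18] Schoenberg, I. J. (1938) Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* **44** 522–536.
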